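# Polynomials between generalized McCormick relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** McCormick's rules can be applied any number of times, and generalized McCormick relaxations exploit this to treat fixed-point iterations and differential equations. This article asks whether any structure survives unlimited composition. The convex relaxation alone retains nothing beyond convexity, but the convex and concave relaxations together do. If the factors are bounded by interval propagation, then a polynomial of degree at most $84/\epsilon$ lies between the two relaxations on the box shrunk by the factor $1-\epsilon$. This degree bound is independent of the function, the factorization and the dimension, and its order is optimal. It also holds for the auxiliary variable method, and the bound $d^{4d/\epsilon}$ holds when operations of $d$ variables are allowed. Consequently, for even $n$ there is a convex function of $n$ variables with values in $[0,1]$ whose relaxations miss its two envelopes by a total of $1-O(1/n)$, for every such factorization into bivariate operations. A polynomial of bounded degree also lies between the relaxations of sparse algebraic systems with an invariant interval, and of sparse ODEs whose state bounds satisfy differential inequalities. With exact state bounds, by contrast, ODE relaxations can approximate both envelopes of any continuous factorable function.

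**Keywords** Convex relaxations · Factorable functions · Global optimization · Polynomial approximation

**Mathematics Subject Classification** 90C26 · 49M20 · 41A10

## 1 Introduction

McCormick's technique [14] relaxes a function by writing it as a sequence of simple factors and passing an interval, a convex underestimator and a concave overestimator through that sequence. Scott, Stuber and Barton [20] made these quantities independent arguments. The resulting generalized relaxations can be fed their own output, so they can be iterated to relax algebraic systems [20,21] and integrated to relax ordinary differential equations (ODEs). In both applications the number of elementary operations is unbounded. The relaxations are Lipschitz under mild assumptions [20, Theorem 6], but the constant grows with the number of factors.

It is therefore natural to ask whether any property holds uniformly in the number of factors. For one relaxation alone the answer is no. Repeated use of $\max(u,\ell)=\ell+\max(0,u-\ell)$, with $\ell$ affine, exhibits every convex piecewise affine function as its own McCormick underestimator. This article shows that the *pair* of relaxations $\mathscr U,\mathscr O$ on a box $P$ is nevertheless strongly constrained. Provided the factors are bounded by interval propagation, there is a polynomial $\lambda$ with

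$$
\mathscr U\le\lambda\le\mathscr O\quad\text{on }P_\epsilon,\qquad \deg\lambda\le 84/\epsilon ,
$$

where $P_\epsilon$ is $P$ shrunk about its center by the factor $1-\epsilon$. For the envelopes of a function of $n$ variables, the least such degree can grow linearly with $n$.

Earlier work on the strength of these relaxations mostly concerns prescribed factorizations. Bompadre and Mitsos [8] analyze convergence as the box shrinks. Luedtke et al. [13] compare the term-by-term relaxation of a bilinear function with its envelopes, and Boland et al. [7] show that the worst ratio of the gaps has order $\sqrt n$. Khajavirad [12] and Schutte and Walter [19] compare recursive linearizations of multilinear programs with the extended flower relaxation.

The closest results that range over all representations of a function concern neural networks. Interval bounds can be made arbitrarily accurate by changing the network [3], but no ReLU network for $\max(x,y)$ has exact single-neuron bounds on all boxes [4]. The results below are quantitative, concern one fixed box, and allow products and arbitrary intrinsic functions. Low-degree polynomials also underlie lower bounds for linear and semidefinite formulations [9,24]. Those bounds depend on the size of the formulation, whereas the present ones do not.

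Section 2 fixes a framework that includes multivariate McCormick relaxations [23] and the auxiliary variable method [22]. The degree bound is proven in Sect. 3, together with the optimality of its order. Section 4 obtains a weaker bound for operations of any fixed number of variables. Section 5 derives an asymptotically sharp trade-off between the errors of the two relaxations. It also shows that a Hadamard bilinear form has a gap ratio of order at least $n^{1/4}/\sqrt{\ln n}$ under *every* factorization into bivariate operations with propagated bounds. Algebraic systems and ODEs are treated in Sects. 6 and 7, where the outcome is found to depend on how the state bounds are obtained.

## 2 Preliminaries

Intervals and boxes are compact, and $\operatorname{mid}$ denotes the median of three numbers, applied componentwise to vectors. The convex and concave envelopes of $F$ are written $\operatorname{vex}F$ and $\operatorname{cav}F$, and $\operatorname{hull}\psi$ is the convex hull of the graph of $\psi$. Throughout, $P\subset\mathbb R^n$ is a box, $0<\epsilon<1$ and $d\ge2$.

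**Definition 1** (Factorization) A *factorization of arity $d$* on $P$ consists of factors $v_1,\dots,v_m$ and intervals $V_1,\dots,V_m$, as follows.

1. For $k\le n$, $v_k=p_k$, and $V_k$ is the $k$th side of $P$.
2. For $k>n$, $v_k=\psi_k(v_{I_k})$. Here $I_k$ is a list of at most $d$ indices below $k$, possibly repeated, and $\psi_k$ is any function from the box $V_{I_k}=\prod_{i\in I_k}V_i$ into $V_k$.

The factorization *represents* the function $v_m$.

The requirement that $\psi_k$ map all of $V_{I_k}$ into $V_k$ is what is meant by *interval propagation*. The factorizations of [20], with their natural interval extensions, satisfy it and have arity 2.

**Definition 2** (Lifted point) A vector $\mathbf z\in\mathbb R^m$ is a *lifted point* over $\mathbf p\in P$ if $z_k=p_k$ for $k\le n$ and $(z_{I_k},z_k)\in\operatorname{hull}\psi_k$ for $k>n$. Functions $\mathscr U,\mathscr O:P\to\mathbb R$ are *McCormick-type relaxations* for the factorization if $\mathscr U(\mathbf p)\le z_m\le\mathscr O(\mathbf p)$ for every lifted point $\mathbf z$ over every $\mathbf p$.

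The lifted points form a convex set that contains the true factor values, and they satisfy $z_k\in V_k$. This set is the feasible set of the auxiliary variable method when each operation is replaced by its convex hull.

The generalized relaxations [20, Definition 15] take bounds $[\mathbf y^L,\mathbf y^U]=P$ and values $\mathbf y^c,\mathbf y^C\in P$, collected in a vector $\mathbf y^\circ$. They compute numbers $v_k^c,v_k^C$ for each factor and return $\tilde{\mathscr U}(\mathbf y^\circ)=v_m^c$ and $\tilde{\mathscr O}(\mathbf y^\circ)=v_m^C$. The standard relaxations are the case $\mathbf y^c=\mathbf y^C=\mathbf p$.

**Lemma 1** *Let $\mathbf y^c\le\mathbf p\le\mathbf y^C$. Every lifted point $\mathbf z$ over $\mathbf p$ satisfies $\tilde{\mathscr U}(\mathbf y^\circ)\le z_m\le\tilde{\mathscr O}(\mathbf y^\circ)$. The same inequalities hold for every $w$ with $(\mathbf p,w)\in\operatorname{hull}v_m$.*

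*Proof* We show $v_k^c\le z_k\le v_k^C$ by induction. Inputs and sums are immediate. For a product, $(z_i,z_j,z_k)$ satisfies the four McCormick inequalities. The product rule weakens these by replacing each linear term with its least favorable value on $[v_i^c,v_i^C]$ or $[v_j^c,v_j^C]$.

For a univariate factor with convex underestimator $e$, Jensen's inequality gives $z_k\ge e(z_i)$. The composition rule returns the minimum of $e$ on $[v_i^c,v_i^C]$, which is at most $e(z_i)$. The upper bound is symmetric. The final projection onto $V_k$ preserves both inequalities because $z_k\in V_k$.

The last statement follows by taking convex combinations of true factor values. □

The multivariate rule of [23] minimizes a convex underestimator of $\psi_k$ over the box of relaxation values, so the same induction applies to it.

Call a factorization *normalized* if $P=[-1,1]^n$, the first $n$ factors are $(1+p_k)/2$, and each later factor is given by a function $\psi_k:\{0,1\}^d\to[0,1]$ that attains both 0 and 1. Lifted points are defined as before, with $z_k=(1+p_k)/2$ for $k\le n$.

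**Lemma 2** *Given a factorization of arity $d$, rescale $P$ to $[-1,1]^n$. There are a normalized factorization and affine maps $A_k$ such that, if $\mathbf z$ is a normalized lifted point over $\mathbf p$, then $(A_k(z_k))_k$ is a lifted point over $\mathbf p$ for the given factorization.*

*Proof* Treat degenerate sides of $P$ as constants, and pad each $I_k$ with dummy arguments. Set $W_k=V_k$ for $k\le n$. For $k>n$, let $W_k$ be the smallest interval containing the values of $\psi_k$ at the vertices of $W_{I_k}$. By induction, $W_k\subset V_k$.

Let $A_k$ map $[0,1]$ affinely onto $W_k$, preserving order. Take the normalized function to be $A_k^{-1}\circ\psi_k\circ A_{I_k}$ if $W_k$ is nondegenerate, and $\boldsymbol\sigma\mapsto\sigma_1$ otherwise. In either case $(A_{I_k},A_k)$ carries its graph into the graph of $\psi_k$, and hence its hull into $\operatorname{hull}\psi_k$. □

## 3 Bivariate factors

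In this section $d=2$. We first construct lifted points that depend holomorphically on $\mathbf p$, and then turn them into polynomials by a linear operation.

### 3.1 Holomorphic lifted points

Let $\mathcal A$ be the real vector space of functions that are holomorphic on the open unit polydisc in $\mathbb C^n$ and real at its real points.

**Definition 3** ($\mathcal R,\mathcal S,\mathcal W$) Let $\mathcal R$ be the smallest set that contains the functions $(1+\zeta_i)/(1-\zeta_i)$ and is closed under sums and reciprocals. Let

$$
\mathcal S=\{0,1\}\cup\{1/(1+\alpha):\alpha\in\mathcal R\}.
$$

Let $\mathcal W$ be the convex cone generated by products of at most three members of $\mathcal R\cup\mathcal S$.

Every nonzero member of $\mathcal R\cup\mathcal S$ belongs to $\mathcal A$ and has positive real part. The set $\mathcal S$ contains $(1+\zeta_i)/2$ and is closed under $a\mapsto a'=1-a$.

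A *coupling* of $a,b\in\mathcal A$ is a quadruple $\pi=(\pi_{00},\pi_{01},\pi_{10},\pi_{11})$ in $\mathcal W$ with sum 1, $\pi_{10}+\pi_{11}=a$ and $\pi_{01}+\pi_{11}=b$. For a function $\psi$ on $\{0,1\}^2$, put $\langle\pi,\psi\rangle=\sum_{\boldsymbol\sigma}\pi_{\boldsymbol\sigma}\psi(\boldsymbol\sigma)$.

**Lemma 3** *For any $a,b\in\operatorname{conv}\mathcal S$ and any $\psi:\{0,1\}^2\to[0,1]$, there is a coupling $\pi$ of $a,b$ with $\langle\pi,\psi\rangle\in\operatorname{conv}\mathcal S$.*

*Proof* If $a=\sum_i\theta_ia^i$ and $b=\sum_j\tilde\theta_jb^j$, couplings of the pairs $(a^i,b^j)$ can be averaged with weights $\theta_i\tilde\theta_j$. We may therefore assume $a,b\in\mathcal S$.

Suppose first that $\psi$ takes values in $\{0,1\}$. If $\psi$ is affine, or if $a$ or $b$ is 0 or 1, the product coupling $(a'b',a'b,ab',ab)$ yields one of $0,1,a,a',b,b'$.

Otherwise write $a=1/(1+\alpha)$ and $b=1/(1+\beta)$. After complementing arguments and values, $\psi$ is either conjunction or exclusive or. For conjunction, put $w=1/(1+\alpha+\beta)\in\mathcal S$ and take

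$$
\pi_{11}=w,\qquad \pi_{10}=a-w=aw\beta,\qquad \pi_{01}=b-w=bw\alpha,
$$
$$
\pi_{00}=1-a-b+w=a'b'+a'b'w .
$$

These weights lie in $\mathcal W$, and $\langle\pi,\psi\rangle=w$. For exclusive or, the product coupling gives $ab'+a'b=1/(1+\gamma)$, where

$$
\gamma=\frac{1+\alpha\beta}{\alpha+\beta}=\frac1{\alpha+\beta}+\frac1{1/\alpha+1/\beta}\in\mathcal R .
$$

For general $\psi$, let $D(\psi)=\psi(0,0)-\psi(0,1)-\psi(1,0)+\psi(1,1)$. Then $\psi(\boldsymbol\sigma)=\ell_\psi(\boldsymbol\sigma)+D(\psi)\sigma_1\sigma_2$ with $\ell_\psi$ affine, so every coupling satisfies

$$
\langle\pi,\psi\rangle=\ell_\psi(a,b)+D(\psi)\pi_{11}. \tag{1}
$$

Along each edge of the cube $[0,1]^4$, $D$ runs between consecutive integers. Hence both polytopes $\{\psi\in[0,1]^4:\pm D(\psi)\ge0\}$ have only 0–1 vertices. It follows that $\psi$ is a convex combination $\sum_j\theta_j\psi^j$ of 0–1 functions whose values $D(\psi^j)$ all have the same weak sign.

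Let $\pi^j$ be the coupling found above for $\psi^j$. If $D(\psi)\ne0$, take the convex combination $\pi=\sum_j\theta_jD(\psi^j)\pi^j/D(\psi)$. Otherwise take any of the $\pi^j$. In both cases (1) gives $\langle\pi,\psi\rangle=\sum_j\theta_j\langle\pi^j,\psi^j\rangle$. □

*Remark 1* On the unit square, the McCormick inequalities are the Fréchet–Hoeffding bounds, and $w=ab/(a+b-ab)$ is a classical copula [16]. Modeling Boolean formulas by series and parallel connections is also well known; see [11] for its use in quantum query complexity.

**Proposition 1** *For every normalized factorization of arity 2 there are $\phi_1,\dots,\phi_m\in\operatorname{conv}\mathcal S$ with the following property. If a linear functional $\Lambda:\mathcal A\to\mathbb R$ satisfies*

$$
\Lambda\ge0\ \text{on }\mathcal W,\qquad \Lambda(1)=1,\qquad \Lambda(\zeta_i)=p_i\quad(i=1,\dots,n), \tag{2}
$$

*then $(\Lambda\phi_1,\dots,\Lambda\phi_m)$ is a lifted point over $\mathbf p$.*

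*Proof* Set $\phi_k=(1+\zeta_k)/2$ for $k\le n$. If factor $k$ has arguments $i$ and $j$, apply Lemma 3 to $\phi_i,\phi_j,\psi_k$, and set $\phi_k=\langle\pi,\psi_k\rangle$. Then

$$
(\Lambda\phi_i,\Lambda\phi_j,\Lambda\phi_k)=\sum_{\boldsymbol\sigma}(\Lambda\pi_{\boldsymbol\sigma})\,(\boldsymbol\sigma,\psi_k(\boldsymbol\sigma)).
$$

By (2), the coefficients are nonnegative and sum to one. □

Evaluation at an interior point $\mathbf p$ satisfies (2). The proposition is stronger than this special case because $\mathcal W$ involves products of only three functions, however long the factorization is.

### 3.2 Polynomial lifted points

**Theorem 1** *For every factorization of arity 2 and every $\epsilon$, there are polynomials $\lambda_1,\dots,\lambda_m$ of degree at most $84/\epsilon$ whose values form a lifted point over each $\mathbf p\in P_\epsilon$.*

*Proof* By Lemma 2, assume that the factorization is normalized. Let $M=\lceil21/\epsilon\rceil$ and $Q(\vartheta)=\sum_{j=0}^{M-1}e^{\mathrm ij\vartheta}$. Let $\mathbb E$ denote expectation for the probability density on the circle proportional to $|Q|^8$. This is a Jackson kernel, an even trigonometric polynomial of degree $4(M-1)<84/\epsilon$.

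The polynomial $Q^4$ has fewer than $4M$ coefficients, and they sum to $M^4$. By Parseval's identity and the Cauchy–Schwarz inequality, the mean of $|Q|^8$ over the circle is at least $M^7/4$. Also $\sin^6(\vartheta/2)|Q|^8\le|Q|^2$, and $|Q|^2$ has mean $M$. Therefore

$$
\big(\mathbb E\sin^6(\vartheta/2)\big)^{1/6}\le4^{1/6}/M\le1.26/M. \tag{3}
$$

Put $\rho=\mathbb E\cos\vartheta$ and $s=(1-\epsilon)/\rho$. By (3), $1-\rho=2\,\mathbb E\sin^2(\vartheta/2)\le3.2/M^2\le0.01\epsilon$. Hence $1-s\ge0.99\epsilon$ and $M(1-s)\ge20.79$.

For $\mathbf p\in P_\epsilon$ define

$$
\Lambda_{\mathbf p}\phi=\mathbb E\,\phi\big(e^{\mathrm i\vartheta}\mathbf p/\rho\big).
$$

If $\phi=\sum_j\phi^{(j)}$ is the expansion of $\phi\in\mathcal A$ into homogeneous polynomials, then

$$
\Lambda_{\mathbf p}\phi=\sum_{j\le4(M-1)}\rho^{-j}\,\mathbb E(\cos j\vartheta)\,\phi^{(j)}(\mathbf p).
$$

This is a real polynomial in $\mathbf p$ of the required degree, and it equals $\phi(\mathbf p)$ when $\phi$ is affine. By Proposition 1, it remains to show that $\Lambda_{\mathbf p}\ge0$ on $\mathcal W$.

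Let $g\in\mathcal R\cup\mathcal S$ be nonzero. The function $G(\xi)=g(\xi\mathbf p/(1-\epsilon))$ has positive real part on the unit disc, so the Schwarz–Pick lemma gives $|G'/G|\le2/(1-|\xi|^2)$. Integration along a hyperbolic geodesic yields $|\log G(se^{\mathrm i\vartheta})-\log G(s)|\le\delta$, where the hyperbolic distance $\delta$ satisfies

$$
\sinh\frac\delta2=\frac{|s-se^{\mathrm i\vartheta}|}{1-s^2}\le u:=\frac{|\sin(\vartheta/2)|}{1-s}.
$$

In particular, $e^{\delta/2}\le1+2u$.

Now let $\pi$ be a product of at most three such functions. Then $\pi(\mathbf p/\rho)>0$, and $\pi(e^{\mathrm i\vartheta}\mathbf p/\rho)=\pi(\mathbf p/\rho)e^{\omega}$ with $|\omega|\le3\delta$. Moreover,

$$
\operatorname{Re}e^\omega\ge2-e^{|\omega|}\ge2-(1+2u)^6 .
$$

Minkowski's inequality and (3) give $\mathbb E(1+2u)^6\le(1+2.52/20.79)^6<2$. Thus $\Lambda_{\mathbf p}\pi>0$. □

Together with Lemma 1, this gives the result announced in the introduction.

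**Corollary 1** *Fix the factors of a generalized McCormick relaxation and the bounds $P=[\mathbf y^L,\mathbf y^U]$. There is a polynomial $\lambda$ of degree at most $84/\epsilon$ such that*

$$
\tilde{\mathscr U}(\mathbf y^\circ)\le\lambda(\mathbf p)\le\tilde{\mathscr O}(\mathbf y^\circ)\qquad\text{whenever }\mathbf p\in P_\epsilon\text{ and }\mathbf y^c\le\mathbf p\le\mathbf y^C.
$$

*In particular, $\lambda$ lies between the standard relaxations on $P_\epsilon$.*

The multilinear interpolant of the vertex values always lies between the envelopes, so the corollary is informative when $n>84/\epsilon$. The constant has not been optimized, but the order is correct.

**Proposition 2** *Let $n<1/\epsilon$, and factor $p_1\cdots p_n$ by successive multiplication on $[-1,1]^n$. Every polynomial between its standard McCormick relaxations on $P_\epsilon$ has degree at least $n$.*

*Proof* All intervals equal $[-1,1]$. Before projection onto $[-1,1]$, the product rule returns

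$$
\max(v_i^c+v_j^c-1,\,-v_i^C-v_j^C-1)\quad\text{and}\quad\min(v_i^C-v_j^c+1,\,v_j^C-v_i^c+1).
$$

Let $\boldsymbol\sigma\in\{\pm1\}^n$. By induction, both relaxations of $p_1\cdots p_k$ at $(1-\epsilon)\boldsymbol\sigma$ are within $k\epsilon$ of $\sigma_1\cdots\sigma_k$. Any $\lambda$ between the final relaxations therefore satisfies $\sum_{\boldsymbol\sigma}\sigma_1\cdots\sigma_n\lambda((1-\epsilon)\boldsymbol\sigma)>0$. This sum vanishes for polynomials of degree less than $n$. □

## 4 Factors of bounded arity

The identities in Lemma 3 are special to two variables. For larger $d$ we use a different mechanism: the hull of a nonlinear operation is thick enough to let a small fraction of its input be discarded. The argument is similar in spirit to the loss of information in noisy formulas [17].

For $\psi:\{0,1\}^d\to[0,1]$, let $\psi^-\le\psi^+$ be the convex and concave functions on $[0,1]^d$ that bound $\operatorname{hull}\psi$. Call $\psi$ *thick* if it attains 0 and 1 and $\psi^+-\psi^-\ge1/(2d)$ at some point.

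**Lemma 4** *Every $\psi:\{0,1\}^d\to[0,1]$ that attains 0 and 1 is a convex combination of the functions $\sigma_i$, $1-\sigma_i$ and at most one thick function.*

*Proof* After complementing arguments, assume that in each direction $i$ some edge increment $\psi(\boldsymbol\sigma+\mathbf e_i)-\psi(\boldsymbol\sigma)$ is nonnegative. Let $\theta_i$ be the positive part of the smallest increment in direction $i$. Put $\chi=\psi-\sum_i\theta_i\sigma_i$ and $\theta_0=1-\sum_i\theta_i$.

The function $\chi$ is nondecreasing in every coordinate with $\theta_i>0$. Setting these coordinates to 0, and then to 1, shows that $0\le\chi\le\theta_0$. Both bounds are attained, at points where $\psi$ equals 0 and 1, respectively. If $\theta_0=0$, the proof is complete.

Otherwise, $\chi/\theta_0$ has an edge increment of magnitude at least $1/d$. By the choice of the $\theta_i$, some parallel edge has an increment that is zero or of the opposite sign. The two diagonals of the parallelogram formed by these edges have the same midpoint, and the averages of $\chi/\theta_0$ over their endpoints differ by at least $1/(2d)$. Hence $\chi/\theta_0$ is thick. □

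For the rest of this section, put

$$
\eta=\epsilon/2,\qquad E=[\eta,1-\eta],\qquad N=\lceil4d/\epsilon\rceil,\qquad \rho=1/N\le\eta/(2d).
$$

**Lemma 5** *If $\psi$ is thick, there are $r\in E$ and $K:E^d\to E$ such that*

$$
\big((1-\rho)\mathbf a+\rho\tilde{\mathbf a},\ (1-\rho)K(\mathbf a)+\rho r\big)\in\operatorname{hull}\psi\qquad\text{for all }\mathbf a,\tilde{\mathbf a}\in E^d. \tag{4}
$$

*Proof* Given $\mathbf z\in[0,1]^d$, every $\mathbf a\in E^d$ can be written as $\eta\mathbf z+(1-\eta)\mathbf b$ with $\mathbf b\in[0,1]^d$. Choosing for $\mathbf z$ a point where $\psi=0$, and then one where $\psi=1$, gives

$$
S:=\sup_{E^d}\psi^-\le1-\eta,\qquad I:=\inf_{E^d}\psi^+\ge\eta. \tag{5}
$$

Next let $\mathbf b,\tilde{\mathbf b}\in[0,1]^d$ and $\Delta=\|\mathbf b-\tilde{\mathbf b}\|_\infty$. We can write $\mathbf b=(1-\Delta)\mathbf y+\Delta\mathbf u$ and $\tilde{\mathbf b}=(1-\Delta)\mathbf y+\Delta\tilde{\mathbf u}$ with $\mathbf y,\mathbf u,\tilde{\mathbf u}\in[0,1]^d$, by taking $(1-\Delta)y_i=\max(0,b_i-\Delta,\tilde b_i-\Delta)$. Convexity and concavity then give $\psi^-(\mathbf b)-\psi^+(\tilde{\mathbf b})\le\Delta$. Choosing for $\mathbf z$ a point where $\psi^+-\psi^-\ge1/(2d)$, we obtain

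$$
\psi^-(\mathbf a)-\psi^+(\tilde{\mathbf a})\le\|\mathbf a-\tilde{\mathbf a}\|_\infty-\rho\qquad(\mathbf a,\tilde{\mathbf a}\in E^d). \tag{6}
$$

In particular, $S-I\le(1-\rho)(1-2\eta)$. By this and (5), there is an interval $B\subset E$ of length $(1-\rho)(1-2\eta)$ with $\min B\le I$ and $\max B\ge S$. It has the form $B=(1-\rho)E+\rho r$ with $r\in E$, and it meets $[\psi^-,\psi^+]$ at every point of $E^d$.

Fix $\mathbf a$. The points $(1-\rho)\mathbf a+\rho\tilde{\mathbf a}$ lie within distance $\rho$ of one another, so by (6) the intervals $[\psi^-,\psi^+]$ over them intersect pairwise. Compact intervals that intersect pairwise have a common point. These intervals and $B$ therefore share a point, which we write as $(1-\rho)K(\mathbf a)+\rho r$. □

**Theorem 2** *For every factorization of arity $d$ and every $\epsilon$, there are polynomials $\lambda_1,\dots,\lambda_m$ of degree at most $d^{4d/\epsilon}$ whose values form a lifted point over each $\mathbf p\in P_\epsilon$.*

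*Proof* Assume that the factorization is normalized, and let $Z$ be the vertex set of $P_\epsilon$. Let $\mathcal J_j$ be the convex hull of the functions $Z\to E$ that depend on at most $d^j$ coordinates, and put

$$
\mathcal M=\tfrac1N(\mathcal J_0+\dots+\mathcal J_{N-1}).
$$

This set is convex, is closed under $a\mapsto1-a$, and contains each $(1+p_i)/2$.

We claim that for any $\mathbf a\in\mathcal M^d$ and any normalized operation $\psi$, there is $y\in\mathcal M$ with $(\mathbf a,y)\in\operatorname{hull}\psi$ on $Z$. Adding an affine function to $\psi$ shears its hull by that function. By Lemma 4, it therefore suffices to treat thick $\psi$.

Write $\mathbf a=\frac1N\sum_j\mathbf a^j$ with $\mathbf a^j\in\mathcal J_j^d$. Further, write $\mathbf a^j=\mathbb E\mathbf A^j$, a finite convex combination of $d$-tuples of $E$-valued functions that each depend on at most $d^j$ coordinates. Define

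$$
y=\frac1N\Big(r+\sum_{j=0}^{N-2}\mathbb EK(\mathbf A^j)\Big).
$$

Since $r\in\mathcal J_0$ and $\mathbb EK(\mathbf A^j)\in\mathcal J_{j+1}$, we have $y\in\mathcal M$. Since $(1-\rho)/(N-1)=1/N$,

$$
(\mathbf a,y)=\frac1{N-1}\sum_{j=0}^{N-2}\mathbb E\big((1-\rho)\mathbf A^j+\rho\mathbf a^{N-1},\ (1-\rho)K(\mathbf A^j)+\rho r\big).
$$

By (4), this lies in $\operatorname{hull}\psi$, which proves the claim.

Induction over the factors now gives $\lambda_k\in\mathcal M$ that form a lifted point over each vertex. Extend them by multilinear interpolation. Their degrees are at most $d^{N-1}\le d^{4d/\epsilon}$. Their values at $\mathbf p\in P_\epsilon$ are a convex combination of lifted points with barycenter $\mathbf p$, and so form a lifted point over $\mathbf p$. □

**Definition 4** (Property $\mathrm P_d$) Let $\kappa(2,\epsilon)=84/\epsilon$, and let $\kappa(d,\epsilon)=d^{4d/\epsilon}$ for $d\ge3$. A pair $\mathscr U,\mathscr O:P\to\mathbb R$ has *property $\mathrm P_d$* if, for every $\epsilon$, some polynomial of degree at most $\kappa(d,\epsilon)$ lies between $\mathscr U$ and $\mathscr O$ on $P_\epsilon$.

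**Corollary 2** *McCormick-type relaxations of arity $d$ have property $\mathrm P_d$. The property is preserved under finite pointwise limits.*

*Proof* The first statement follows from Theorems 1 and 2. For the second, a sequence of polynomials of bounded degree that is pointwise bounded on $P_\epsilon$ has a convergent subsequence. □

## 5 Comparison with convex and concave envelopes

### 5.1 A sharp trade-off

For functions $\mathscr U\le F\le\mathscr O$ on $P$, define the errors

$$
\delta^c=\sup_P(\operatorname{vex}F-\mathscr U),\qquad \delta^C=\sup_P(\mathscr O-\operatorname{cav}F).
$$

Both are nonnegative, as is seen at a vertex. The next proof uses two distributions with equal low-order moments, a standard way to obstruct polynomial approximation (see, e.g., [6]).

**Theorem 3** *For each even $n>10$ there is a convex piecewise affine function $F_n:[-1,1]^n\to[0,1]$ such that every pair $\mathscr U\le F_n\le\mathscr O$ with property $\mathrm P_d$ satisfies*

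$$
\delta^c+\delta^C\ge\begin{cases}1-8400/n,&d=2,\\[2pt] 1-40\,d\ln d/\ln(n/10),&d\ge3.\end{cases}
$$

*Proof* Identify $\{\pm1\}^n$, under coordinatewise multiplication, with $\mathbb F_2^n$. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. A random subspace of dimension $n/2$ contains a given nonzero vector with probability less than $2^{-n/2}$. Hence some such subspace has no nonzero vector of weight at most $n/10$. Let $\mathcal C$ be its dual code.

Every product of between 1 and $n/10$ distinct coordinates has mean zero on each coset of $\mathcal C$. Since $|\mathcal C|\,2^{0.47n}<2^n$, some coset $\mathcal C'$ lies at Hamming distance greater than $n/10$ from $\mathcal C$. Define

$$
F_n(\mathbf p)=\max\Big(0,\ \frac5n\max_{\boldsymbol\sigma\in\mathcal C}\boldsymbol\sigma\cdot\mathbf p-4\Big).
$$

For $\boldsymbol\sigma\in\mathcal C$, convexity gives $\operatorname{vex}F_n=F_n\ge1-5\epsilon$ at $(1-\epsilon)\boldsymbol\sigma$.

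For $\boldsymbol\tau\in\mathcal C'$, we have $\boldsymbol\sigma\cdot\mathbf p\le\boldsymbol\sigma\cdot\boldsymbol\tau+\|\mathbf p-\boldsymbol\tau\|_1\le\frac45n+(n-\boldsymbol\tau\cdot\mathbf p)$. Thus $F_n(\mathbf p)\le5(1-\boldsymbol\tau\cdot\mathbf p/n)$, and so $\operatorname{cav}F_n\le5\epsilon$ at $(1-\epsilon)\boldsymbol\tau$.

Choose $\epsilon$ with $\kappa(d,\epsilon)=n/10$. If this requires $\epsilon\ge1$, the claimed bound is negative and there is nothing to prove. Otherwise, the polynomial supplied by $\mathrm P_d$ has the same mean on $(1-\epsilon)\mathcal C$ as on $(1-\epsilon)\mathcal C'$. Therefore $1-5\epsilon-\delta^c\le5\epsilon+\delta^C$, which is the assertion. □

The constant relaxations 0 and 1 have errors at most 1 each. Thus, for large $n$, if one relaxation of $F_n$ is nearly its envelope, the other is about as bad as a constant bound in the worst case. Every point of this trade-off can be approached with arity 2.

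**Proposition 3** *Let $F:P\to[0,1]$ be continuous and factorable, and let $\theta\in[0,1]$ and $\delta>0$. If bivariate $\max$ and $\min$ are admitted with the rule of [23], then some factorization of $F$ has $\delta^c\le\theta+\delta$ and $\delta^C\le1-\theta+\delta$.*

*Proof* The envelopes of a continuous function on a box are continuous. By compactness, there are finitely many affine functions $\ell_j\le F\le\ell_j^*$ with

$$
\max_j\ell_j\ge\operatorname{vex}F-\delta,\qquad \min_j\ell^*_j\le\operatorname{cav}F+\delta. \tag{7}
$$

Let $F'=\operatorname{mid}(0,1,F)$, $G=\max(F',\ell_1,\ell_2,\dots)$ and $G^*=\min(F',\ell_1^*,\ell_2^*,\dots)$. All three represent $F$ and have intervals inside $[0,1]$.

The convex relaxation of a maximum is the maximum of the convex relaxations, so $G$ has errors at most $(\delta,1)$. Likewise $G^*$ has errors at most $(1,\delta)$. Use the factorization $(1-\theta)G+\theta G^*$. □

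*Remark 2* Intersecting the relaxations of $G$ and $G^*$ makes both errors at most $\delta$. The obstruction thus concerns a single factorization. Theorems 1 and 2 do not cover such intersections, nor factor bounds tightened by additional information as in [15].

### 5.2 Bilinear functions

The degree bound says nothing about quadratic functions, but Proposition 1 does. Substitute $p_i=\tanh(q_i/2)$, so that $(1+p_i)/(1-p_i)=e^{q_i}$. In this subsection, derivatives are taken with respect to $\mathbf q\in\mathbb R^n$, and $\|\cdot\|_1$ is the sum of the absolute values of all entries.

**Lemma 6** *Every $\pi\in\mathcal W$ satisfies $\|\nabla^2\pi\|_1\le L_n\pi$, where $L_n=6\ln(2n)+10$.*

*Proof* Fix $\mathbf q$. We claim that for each $\alpha\in\mathcal R$, with $t=\ln\alpha$, there is a probability vector $\mu$ on $\{\pm\mathbf e_i\}$ with mean $\nabla t$ and $\|\nabla^2t\|_1\le2\operatorname{Ent}\mu$. Here $\operatorname{Ent}$ is Shannon entropy in natural units.

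The claim is clear for $t=q_i$, and it is preserved by $t\mapsto-t$. For $t=\ln(e^{t_1}+e^{t_2})$, put $w=e^{t_1-t}$ and $\mu=w\mu_1+(1-w)\mu_2$. Then $\mu$ has mean $\nabla t$, and

$$
\nabla^2t=w\nabla^2t_1+(1-w)\nabla^2t_2+w(1-w)(\nabla t_1-\nabla t_2)(\nabla t_1-\nabla t_2)^{\mathrm T}.
$$

The last term has norm at most $w(1-w)\|\mu_1-\mu_2\|_1^2$. Pinsker's inequality, applied to each $\mu_j$ relative to $\mu$, bounds this by $2[\operatorname{Ent}\mu-w\operatorname{Ent}\mu_1-(1-w)\operatorname{Ent}\mu_2]$. This proves the claim.

It follows that $\|\nabla t\|_1\le1$ and $\|\nabla^2t\|_1\le2\ln(2n)$. For $-\ln(1+e^t)$, the corresponding bounds are $1$ and $2\ln(2n)+\frac14$. A product $\pi$ of at most three members of $\mathcal R\cup\mathcal S$ therefore satisfies $\|\nabla^2\pi\|_1\le(9+6\ln(2n)+\frac34)\pi$. The inequality passes to nonnegative combinations. □

Let $H$ be an $N\times N$ Hadamard matrix, let $n=2N$, and define

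$$
b(\mathbf x,\mathbf y)=N^{-3/2}\,\mathbf x^{\mathrm T}H\mathbf y\qquad\text{on }P=[-1,1]^n .
$$

Then $|b|\le1$. The proof below uses the Forrelation distribution [1,18] and Gaussian interpolation, as in [5].

**Theorem 4** *Let $T=(2\sqrt N/L_n)^{1/2}$, and suppose that $N$ is so large that $T\ge10$. Let $\mathscr U,\mathscr O$ be McCormick-type relaxations for any factorization of $b$ of arity 2. If $R\ge0$ and*

$$
\mathscr O-\mathscr U\le R\,(\operatorname{cav}b-\operatorname{vex}b)+\tfrac14\quad\text{on }P,
$$

*then $R\ge T/22$. In particular, $R=\Omega(n^{1/4}/\sqrt{\ln n})$.*

*Proof* The Hessian of $b$ with respect to $\mathbf p=(\mathbf x,\mathbf y)$ has eigenvalues $\pm1/N$. The $\alpha$BB functions $b\mp\frac1{2N}\sum_i(1-p_i^2)$ are therefore convex and concave relaxations [2]. Consequently

$$
\mathscr O-\mathscr U\le g(\mathbf p):=\frac RN\sum_i(1-p_i^2)+\frac14 .
$$

Let $A=\begin{pmatrix}0&H\\H^{\mathrm T}&0\end{pmatrix}$ and $\mathcal L=\sum_{i,j}A_{ij}\partial_{q_i}\partial_{q_j}$. Since $A$ has zero diagonal, $\mathcal L$ annihilates $1$ and each $p_i$. By Lemma 6, evaluating $\phi$, or $\phi\pm\mathcal L\phi/L_n$, at an interior point defines a functional satisfying (2). Proposition 1 and Lemma 2 thus give a function $\phi=A_m(\phi_m)$ with

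$$
|\phi-b|\le g,\qquad |\mathcal L\phi|\le L_n\,g/2 . \tag{8}
$$

This function and its first two derivatives in $\mathbf q$ are bounded.

For $|\theta|\le1$, let $\mathbf G$ be a centered Gaussian vector with covariance $I+\theta A/\sqrt N$. Put $\mathbf q=T\mathbf G$, and write $\mathbb E_\theta$ for the expectation. Each $G_i$ is standard normal, so $\Gamma=\mathbb E_\theta g$ does not depend on $\theta$. Since $\mathbb E(1-p_i^2)\le4/(T\sqrt{2\pi})$,

$$
\Gamma\le3.2R/T+\tfrac14 . \tag{9}
$$

Gaussian integration by parts gives $\frac{d}{d\theta}\mathbb E_\theta\phi=\frac{T^2}{2\sqrt N}\mathbb E_\theta\mathcal L\phi$. By (8) and the choice of $T$, it follows that $|\mathbb E_1\phi-\mathbb E_{-1}\phi|\le\Gamma$. Hence

$$
\mathbb E_1b-\mathbb E_{-1}b\le3\Gamma .
$$

Let $c_j$ be the normalized Hermite coefficients of the odd function $\tanh(Tx/2)$. Then

$$
\mathbb E_1b=-\mathbb E_{-1}b=\sum_{j\text{ odd}}c_j^2N^{(1-j)/2}\ge c_1^2 .
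$$

The inequality $1-\tanh(x/2)\le2e^{-x}$ gives $c_1\ge\sqrt{2/\pi}\,(1-2/T^2)$, so $c_1^2>0.6$. Thus $\Gamma\ge0.4$, and (9) yields $R\ge T/22$. □

The lower bound of [7] has the larger order $\sqrt n$, but applies only to the term-by-term factorization. By the upper bound in [7], the exponent for the best factorization of arity 2 lies between $1/4$ and $1/2$.

## 6 Relaxations of algebraic systems

Consider $\mathbf x=\mathbf h(\mathbf p,\mathbf x)$ with $\mathbf h$ factorable on $P\times X$, where $X=[\mathbf x^L,\mathbf x^U]$. The iteration of [20, Sect. 6] is

$$
\mathbf c^{j+1}=\mathbf u_{\mathbf h}(\mathbf p,\mathbf c^j,\mathbf C^j),\qquad \mathbf C^{j+1}=\mathbf o_{\mathbf h}(\mathbf p,\mathbf c^j,\mathbf C^j).
$$

Here $\mathbf u_{\mathbf h}$ and $\mathbf o_{\mathbf h}$ are the generalized relaxations of $\mathbf h$ with bounds $P\times X$, evaluated after projecting their last two arguments onto $X$. Projection onto $X$ preserves inequalities with points of $X$. By Lemma 1, if $\mathbf y\le\mathbf x\le\tilde{\mathbf y}$ and $(\mathbf p,\mathbf x,w)\in\operatorname{hull}h_i$, then

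$$
u_{h_i}(\mathbf p,\mathbf y,\tilde{\mathbf y})\le w\le o_{h_i}(\mathbf p,\mathbf y,\tilde{\mathbf y}). \tag{10}
$$

**Theorem 5** *Suppose that $\mathbf h(P\times X)\subset X$, and that each $h_i$ depends on at most $d$ components of $(\mathbf p,\mathbf x)$. Suppose also that $\mathbf c^0\le\mathbf x^0\le\mathbf C^0$ on $P$ for some constant $\mathbf x^0\in X$. Then every pair $(c_i^j,C_i^j)$, and every pointwise limit of such pairs, has property $\mathrm P_d$.*

*Proof* Regard each $h_i$ as a single operation with output interval $X_i$. The first $j$ steps of successive substitution from $\mathbf x^0$ then form a factorization of arity $d$. By (10) and induction, the components $\mathbf z^j$ of any lifted point satisfy $\mathbf c^j\le\mathbf z^j\le\mathbf C^j$. Apply Corollary 2. □

The inclusion $\mathbf h(P\times X)\subset X$ is part of Assumption 12 in [20]. If the natural interval extension of $\mathbf h$ on $P\times X$ also lies in $X$, then sparsity is unnecessary and $\mathrm P_2$ holds. In that case the bivariate factors of successive steps can be concatenated, with identity factors that reset the intervals to $X$.

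## 7 Relaxations of the solutions of ODEs

Consider $\dot{\mathbf x}=\mathbf f(t,\mathbf p,\mathbf x)$ with $\mathbf x(t_0,\mathbf p)=\mathbf x_0(\mathbf p)$, and state bounds $X(t)=[\mathbf x^L(t),\mathbf x^U(t)]$ on $[t_0,t_f]$. The state relaxations of [20, Sect. 7] solve

$$
\dot{\mathbf c}=\mathbf u(t,\mathbf p,\mathbf c,\mathbf C),\qquad \dot{\mathbf C}=\mathbf o(t,\mathbf p,\mathbf c,\mathbf C),
$$

starting from the standard relaxations of $\mathbf x_0$. The functions $\mathbf u,\mathbf o$ are built from $\mathbf f(t,\cdot,\cdot)$ on $P\times X(t)$ as in Sect. 6, so they satisfy the analogue of (10).

We retain the standing assumptions of [20, Sect. 7]. Thus $\mathbf f$ is continuous and locally Lipschitz in $\mathbf x$, uniformly in $(t,\mathbf p)$. By [20, Theorem 14], $\mathbf u$ and $\mathbf o$ are continuous and uniformly Lipschitz in their last two arguments.

### 7.1 State bounds from differential inequalities

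**Assumption 1** The state bounds are continuously differentiable, and $X(t_0)$ contains the propagated interval for $\mathbf x_0$. For all $t$, $i$ and $(\mathbf p,\mathbf z)\in P\times X(t)$,

$$
\dot x_i^L(t)\le f_i(t,\mathbf p,\mathbf z)\ \text{ if }z_i=x_i^L(t),\qquad \dot x_i^U(t)\ge f_i(t,\mathbf p,\mathbf z)\ \text{ if }z_i=x_i^U(t).
$$

Harrison's bounds [10], which are used in the ODE example of [20], satisfy this assumption when initialized with the propagated interval.

**Theorem 6** *Let Assumption 1 hold. Suppose that, for each $i$, the functions $x_i$ and $f_i$ together involve at most $d$ components of $(\mathbf p,\mathbf x)$. Then $(c_i(t,\cdot),C_i(t,\cdot))$ has property $\mathrm P_d$ for all $i$ and $t$.*

*Proof* Fix $t>t_0$ and $\epsilon$; the case $t=t_0$ is Corollary 2. Let $\Delta=(t-t_0)/J$ and $t_j=t_0+j\Delta$. On $P\times X(t_j)$ define

$$
\psi_i^j(\mathbf p,\mathbf z)=\operatorname{mid}\big(x_i^L(t_{j+1}),\,x_i^U(t_{j+1}),\,z_i+\Delta f_i(t_j,\mathbf p,\mathbf z)\big).
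$$

For small $\Delta$, the third argument is nondecreasing in $z_i$. By Assumption 1, it lies between $x_i^L(t_j)+\Delta\dot x_i^L(t_j)$ and $x_i^U(t_j)+\Delta\dot x_i^U(t_j)$. The median therefore changes it by $o(\Delta)$, uniformly.

Start with the factors of $\mathbf x_0$, append identity factors with intervals $X(t_0)$, and then append the operations $\psi_i^j$ with intervals $X_i(t_{j+1})$. This is a factorization of arity $d$. Theorem 1 or 2 supplies polynomials $\boldsymbol\lambda^j$ of degree at most $\kappa(d,\epsilon)$ for the states at step $j$. For fixed $\mathbf p\in P_\epsilon$, they satisfy $\boldsymbol\lambda^j\in X(t_j)$ and

$$
\lambda_i^{j+1}=\lambda_i^j+\Delta w_i^j+o(\Delta),\qquad(\mathbf p,\boldsymbol\lambda^j,w_i^j)\in\operatorname{hull}f_i(t_j,\cdot,\cdot).
$$

Let $e_j=\max_i\max\big(0,\ c_i(t_j,\mathbf p)-\lambda_i^j,\ \lambda_i^j-C_i(t_j,\mathbf p)\big)$. By Lemma 1, $e_0=0$.

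Apply (10) with $\mathbf y=\min(\mathbf c,\boldsymbol\lambda^j)$ and $\tilde{\mathbf y}=\max(\mathbf C,\boldsymbol\lambda^j)$. These vectors are within $e_j$ of $\mathbf c$ and $\mathbf C$. The Lipschitz property then gives, for a constant $L$ independent of $J$,

$$
\dot c_i(t_j,\mathbf p)-Le_j\le w_i^j\le\dot C_i(t_j,\mathbf p)+Le_j .
$$

Hence $e_{j+1}\le(1+L\Delta)e_j+o(\Delta)$, uniformly in $j$, and so $e_J\to0$ as $J\to\infty$.

The polynomials $\boldsymbol\lambda^J$ have bounded degree and take values in $X(t)$ on $P_\epsilon$. Any subsequential limit lies between $\mathbf c(t,\cdot)$ and $\mathbf C(t,\cdot)$ there. □

The degree bound is independent of the horizon and of the numbers of states and parameters.

### 7.2 Example problem

The construction in [20] accepts any valid state bounds. The following example shows that Assumption 1 cannot be omitted from Theorem 6.

**Proposition 4** *Let $F$ be continuous and factorable on $P$, and let $\delta>0$. There is a linear system of ODEs on $[0,1]$, with each right-hand side involving at most one state and one parameter, whose last state equals $F$ at $t=1$. With exact state bounds, the relaxations of this state at $t=1$ satisfy $\delta^c,\delta^C\le\delta$.*

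*Proof* Choose affine functions as in (7). Choose vectors $\mathbf a_0=\mathbf 0,\mathbf a_1,\dots,\mathbf a_J=\mathbf 0$ that include all of their gradients, with consecutive vectors differing in at most one coordinate. Consider

$$
\dot y_0=0,\quad y_0(0)=F(\mathbf p),\qquad \dot y_j=jy_{j-1}+jt^{j-1}(\mathbf a_{j-1}-\mathbf a_j)\cdot\mathbf p,\quad y_j(0)=0 .
$$

The solution is $y_j=t^j(F(\mathbf p)-\mathbf a_j\cdot\mathbf p)$. Its exact bounds are $t^j[b_j^L,b_j^U]$, where $[b_j^L,b_j^U]$ is the range of $F(\mathbf p)-\mathbf a_j\cdot\mathbf p$ on $P$.

Induction shows that the convex state relaxations are $c_j=t^j\hat c_j(\mathbf p)$, where

$$
\hat c_j+\mathbf a_j\cdot\mathbf p=\max(\hat c_{j-1},b_{j-1}^L)+\mathbf a_{j-1}\cdot\mathbf p .
$$

The maximum arises from the projection onto the state bounds. Therefore

$$
c_J(1,\mathbf p)\ge\max_{j<J}(b_j^L+\mathbf a_j\cdot\mathbf p)\ge\operatorname{vex}F(\mathbf p)-\delta .
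$$

The concave relaxation is treated symmetrically. □

Fix any $d$, and take $F=F_n$ with $n$ large and $\delta=1/4$. By Theorem 3, the resulting state relaxations fail property $\mathrm P_d$. They are therefore not even pointwise limits of McCormick-type relaxations of arity $d$.

## 8 Conclusion

When factors are bounded by interval propagation, the two McCormick relaxations enclose a polynomial of degree $O(1/\epsilon)$ on $P_\epsilon$, regardless of the number of factors or variables (Theorem 1). A dimension-free bound persists for operations of bounded arity. It also survives the fixed-point and ODE constructions of [20] for sparse systems with invariant bounds (Theorems 2, 5 and 6). As a result, one such factorization cannot in general approximate both envelopes (Theorems 3 and 4). Intersecting two relaxations, or supplying exact state bounds, can remove this limitation.

Three questions remain open: whether the degree in Theorem 2 can be made polynomial in $1/\epsilon$, whether Theorem 6 holds without sparsity, and what the correct exponent in Theorem 4 is.
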